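# Hermes: Metric Entropy Governs the Communication Cost of Constrained Decentralized Bilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained decentralized bilevel optimization models multi-agent learning with a shared, restricted model and private lower-level tasks. For this problem, Prometheus (Liu et al., 2023) reaches an $\epsilon$-stationary point in $O(\epsilon^{-1})$ rounds. Every round carries vectors of the full upper-level dimension $p$, however small the constraint set is. We show that the constraint set determines how much must be communicated. Let $\mathcal H(r)$ be its metric entropy at scale $r$, and define
$$\mathcal I(\epsilon)=\epsilon^{-3/2}\int_\epsilon^{\sqrt\epsilon}\mathcal H(r)\,dr .$$
We propose Hermes (hierarchically entropy-coded recursive messages), which keeps $O(\epsilon^{-1})$ rounds, uses $O(n+\sqrt n\,\epsilon^{-1})$ samples per agent, and allows nonconvex regularizers. It sends about $\mathcal I(\epsilon)$ bits. We prove a matching lower bound, up to logarithmic factors in $\epsilon$, on every bounded convex set that contains a ball of polylogarithmic dimension and inverse-polylogarithmic radius. On the $\ell_1$ ball, for example, the optimal cost is $\tilde\Theta(\min\{p\epsilon^{-1},\sqrt p\,\epsilon^{-3/2},\epsilon^{-5/2}\})$ bits.

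## 1. Introduction

In multi-agent meta-learning and hyperparameter tuning, each agent solves its own lower-level task while the network trains a common upper-level model. That model is often constrained, for instance to promote sparsity or low rank. Liu et al. (2023) analyzed this setting for nonconvex upper levels and strongly convex lower levels. Their algorithm, Prometheus, converges at rate $O(1/T)$. It needs $O(\epsilon^{-1})$ rounds and $O(n+\sqrt nK\epsilon^{-1})$ samples per agent, where $n$ is the local sample size and $K=\Theta(\log(1/\epsilon))$ is the length of a Neumann series.

The exponent of the round count is optimal. The amount of data exchanged, of order $p/\epsilon$ real numbers, need not be. It is the same for a small $\ell_1$ ball as for all of $\mathbb R^p$. We therefore ask how many bits a given constraint set requires, and whether that number can be attained without extra rounds or samples. Our results are as follows.

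- **A stronger convergence theorem.** Hermes attains the $O(1/T)$ rate without the factor $K$, without a variance bound, and without convexity of the regularizer. Its traffic depends on the constraint set only through its diameter and the entropy integral $\mathcal I$ (Theorem 1, Corollary 2).
- **A lower bound for each set.** On every bounded convex set that is not essentially low-dimensional, there is a convex regularizer for which randomized algorithms need this many bits (Theorem 3). No span condition or compressor model is imposed.
- **Explicit optimal rates.** We obtain the bit complexity on $\ell_s$ balls, nuclear-norm balls and ellipsoids, in all dimensions above polylogarithmic (Section 5).

*Table 1. Guarantees for a fixed network. The last column omits logarithmic factors in $\epsilon$.*

| Result | Regularizer | Samples per agent | Rounds | Traffic |
|---|---|---|---|---|
| INTERACT-VR (Liu et al., 2022) | none, unconstrained | $O(n+\sqrt nK/\epsilon)$ | $O(1/\epsilon)$ | $p/\epsilon$ reals |
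| Prometheus (Liu et al., 2023) | convex | $O(n+\sqrt nK/\epsilon)$ | $O(1/\epsilon)$ | $p/\epsilon$ reals |
| **Hermes** | lower semicontinuous | $O(n+\sqrt n/\epsilon)$ | $O(1/\epsilon)$ | $\mathcal I(\epsilon)$ bits |
| **Lower bound** | convex | – | $\tilde\Omega(1/\epsilon)$ | $\mathcal I(\epsilon)$ bits |

## 2. Related Work

**1) Single-Agent and Decentralized Bilevel Optimization:** Dagréou et al. (2022) replaced the Neumann series by an auxiliary linear-system variable. With recursive variance reduction (Nguyen et al., 2017; Fang et al., 2018), this gives $O(n+\sqrt n/\epsilon)$ samples for one unconstrained agent (Dagréou et al., 2024). Our local estimator is of this type, and the removal of $K$ is due to that idea. Nonconvex regularizers were treated in single-level problems by Xu et al. (2019). Other decentralized methods (Niu et al., 2023; Zhu et al., 2024; Ma et al., 2026) address heterogeneity, topology or nonconvex lower levels, and exchange full vectors.

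**2) Compressed Communication:** He et al. (2024) introduced compression into server-based bilevel optimization. For general heterogeneous data, their round bounds grow with the compression factor, so total traffic stays linear in the dimension. Sublinear traffic is known for convex learning with identically distributed data (Acharya et al., 2019) and for Hessians of small trace (Yue et al., 2023). Pilanci and Wainwright (2015) related sketch sizes in constrained least squares to Gaussian width. We assume no similarity between agents and no spectral decay, and width does not determine our rates.

**3) Lower Bounds:** Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021) bound the bits needed to approximate a global minimum. The bounds of Huang et al. (2022) and Tyurin (2025) concern stationarity under prescribed classes of compressors. Query lower bounds for stationarity hide a long descent path, in high dimension (Carmon et al., 2020) or in fixed dimension (Bubeck and Mikulincer, 2020; arXiv:2612.42959). We also hide a path, using a recursion in the spirit of Klee and Minty (1972). Each turn of our path encodes an instance of the inner-product problem of Chor and Goldreich (1988). We know of no earlier published bound that gives the bit complexity of stationarity as a function of the constraint set.

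## 3. Problem Formulation and Applications

**1) Problem Formulation:** There are $m\ge2$ agents on a connected undirected graph of diameter $D$. They solve
$$\min_{x\in\mathcal X}\ \Psi(x)=\ell(x)+h(x),\qquad \ell=\frac1m\sum_{i=1}^m\ell_i,\qquad \ell_i(x)=f_i(x,y_i^*(x)),\qquad y_i^*(x)=\arg\min_y g_i(x,y).\tag{1}$$
Agent $i$ holds $f_i=\frac1n\sum_jf_{ij}$ and $g_i=\frac1n\sum_jg_{ij}$. All agents know the closed convex set $\mathcal X\subseteq\mathbb R^p$, the lower semicontinuous function $h:\mathbb R^p\to\mathbb R\cup\{+\infty\}$, and a starting point $x_0\in\mathcal X$.

For a fixed $\tau>0$, a proximal point of $x$ is any
$$\tilde x\in\arg\min_{z\in\mathcal X}\ \langle\nabla\ell(x),z-x\rangle+\tfrac\tau2\|z-x\|^2+h(z).$$
We call $(x,y_1,\dots,y_m)$ *$\epsilon$-stationary* if
$$\mathbb E\|\tilde x-x\|^2+\frac1m\sum_i\mathbb E\|y_i-y_i^*(x)\|^2\le\epsilon.\tag{2}$$
This is the criterion of Liu et al. (2023), averaged over agents. Their consensus term is zero here, since our agents hold the same $x$. They define $\tilde x$ through the algorithm's gradient estimate. We use the true hypergradient so that the criterion applies to every algorithm. Theorem 1 bounds the computed proximal step as well.

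**Definition 1** (Sample Complexity). An incremental first-order oracle (IFO) call at $(x,y)$ returns the value and gradient of one $f_{ij}$, the vector $\nabla_yg_{ij}$, and the products of $\nabla^2_{xy}g_{ij}$ and $\nabla^2_{yy}g_{ij}$ with a chosen vector. Agents access their data only in this way. The sample complexity is the number of calls.

**Definition 2** (Round and Bit Complexities). A round consists of local computation and IFO calls, followed by binary messages between neighbors. As usual, silence carries no information: the earlier traffic on a link and any shared randomness determine whether a message is due and where it ends. The bit complexity is the expected total number of bits sent.

**2) Motivating Applications:** In sparse meta-learning, $\mathcal X$ is an $\ell_1$ ball. In matrix completion it is a nuclear-norm ball. Since $h$ may be a nonconvex indicator function, exact cardinality and rank constraints can be added in both cases.

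## 4. Solution Approach

### 4.1. Preliminaries

**1) Entropy and Codebooks:** For bounded $\mathcal X$, let $\mathcal H(r)$ be the base-2 logarithm of the least number of Euclidean balls of radius $r$, centered in $\mathcal X$, that cover $\mathcal X$. For $\epsilon<1$, define $\mathcal I(\epsilon)$ as in the abstract.

An error $e$ in the gradient enters a proximal step only through the seminorm
$$|e|_{\mathcal X}=\sup_{x,x'\in\mathcal X}\langle e,x-x'\rangle .$$
Quantizing in this seminorm can be much cheaper than quantizing in the Euclidean norm. The next lemma follows from the duality theorem of Artstein, Milman and Szarek (2004).

**Lemma 1** (Codebooks). There is an absolute constant $c_0\in(0,1]$ with the following property. For all $\delta,\eta>0$ there is a set $\mathcal C(\delta,\eta)$ with
$$\log_2|\mathcal C(\delta,\eta)|\le c_0^{-1}\mathcal H(c_0\eta/\delta)$$
such that every $e$ with $\|e\|\le2\delta$ has a codeword $\hat e\in\mathcal C(\delta,\eta)$ with $|e-\hat e|_{\mathcal X}\le\eta$.

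**2) Hypergradient Map:** Define
$$\Phi_{ij}(x,y,v)=\big(\nabla_xf_{ij}-\nabla^2_{xy}g_{ij}\,v,\ \ \nabla_yg_{ij},\ \ \nabla^2_{yy}g_{ij}\,v-\nabla_yf_{ij}\big),$$
and let $\Phi_i=\frac1n\sum_j\Phi_{ij}$. Superscripts $x,y,v$ denote the three blocks. Put $v_i^*(x)=[\nabla^2_{yy}g_i]^{-1}\nabla_yf_i$, evaluated at $(x,y_i^*(x))$. Implicit differentiation gives
$$\Phi_i(x,y_i^*(x),v_i^*(x))=(\nabla\ell_i(x),0,0).\tag{3}$$

### 4.2. The Hermes Algorithm

Quantizing each change of a gradient estimate would let the errors accumulate. Hermes instead writes the current estimate as a sum of $O(\log T)$ increments of geometrically growing length, as in chaining (Dudley, 1967). Long increments cost more bits but change rarely.

Let $G\ge1$ bound every $\|\nabla\ell_i\|$ on $\mathcal X$, and let $\mathcal V$ be a centered ball that contains every $v_i^*(x)$. Set
$$b=\lceil\sqrt n\rceil,\qquad \delta_k=2^k/\sqrt T,\qquad \bar k=\min\{k:\delta_k\ge G\},\qquad \eta=\frac1{(\bar k+1)T}.$$
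Each agent starts from $x_0$, $y_{i,0}$ and $v_{i,0}=0$. Iteration $t=0,\dots,T-1$ has four steps.

- *Step 1 (Local Variance-Reduced Estimate):* Write $\xi_{i,t}=(x_t,y_{i,t},v_{i,t})$. If $b$ divides $t$, set $\hat\Phi_{i,t}=\Phi_i(\xi_{i,t})$. Otherwise draw $b$ independent uniform indices $j$ and set
$$\hat\Phi_{i,t}=\hat\Phi_{i,t-1}+\frac1b\sum_j\big[\Phi_{ij}(\xi_{i,t})-\Phi_{ij}(\xi_{i,t-1})\big].$$
Let $\pi_{i,t}$ be the projection of $\hat\Phi^x_{i,t}$ onto the centered ball of radius $G$.

- *Step 2 (Hierarchical Encoding):* Let $\sigma_{i,t}=\sum_{t'=1}^t\|\pi_{i,t'}-\pi_{i,t'-1}\|$. For $0\le k\le\bar k$, the anchor $c^k_{i,t}$ is $\pi_{i,t'}$ for the earliest $t'$ with $\lfloor\sigma_{i,t'}/\delta_k\rfloor=\lfloor\sigma_{i,t}/\delta_k\rfloor$. Put $c^{\bar k+1}_{i,t}=0$.

  Level $k$ is *renewed* if $t=0$ or if $\lfloor\sigma_{i,t}/\delta_k\rfloor$ has just changed. The message contains one flag per level. For each renewed level it also contains the index of a codeword in $\mathcal C(\delta_k,\eta)$ for $c^k_{i,t}-c^{k+1}_{i,t}$.

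- *Step 3 (Exchange):* The messages are relayed to all agents along a breadth-first spanning tree, in at most $2D$ rounds. Let $\hat\pi_{i,t}$ be the sum over levels of the latest codewords of agent $i$. Every agent forms $u_t=\frac1m\sum_i\hat\pi_{i,t}$.

- *Step 4 (Updates):* With a common tie-breaking rule,
$$x_{t+1}\in\arg\min_{z\in\mathcal X}\ \langle u_t,z-x_t\rangle+\tfrac\tau4\|z-x_t\|^2+h(z),$$
$$y_{i,t+1}=y_{i,t}-\gamma\hat\Phi^y_{i,t},\qquad v_{i,t+1}=\mathrm{Proj}_{\mathcal V}(v_{i,t}-\gamma\hat\Phi^v_{i,t}).$$

The output is the iterate at a uniformly random index, which the root of the tree announces. If $\mathcal X$ is unbounded, we omit the projection in Step 1 and the encoding, and send $\hat\pi_{i,t}=\hat\Phi^x_{i,t}$.

### 4.3. Convergence Analysis of the Hermes Algorithm

The following conditions are required for $x\in\mathcal X$ and all $y$.

**Assumption 1.** Each $g_{ij}$ is $\mu$-strongly convex in $y$. The maps $\nabla_yg_{ij}$, $\nabla^2_{xy}g_{ij}$ and $\nabla^2_{yy}g_{ij}$ are $L$-Lipschitz.

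**Assumption 2.** Each $\nabla f_{ij}$ is $L$-Lipschitz, and $\|\nabla_yf_{ij}\|\le L$.

**Assumption 3.** The initial quantities $\Psi(x_0)-\inf_{\mathcal X}\Psi$, $\|y_{i,0}-y_i^*(x_0)\|$ and $\|\nabla\ell_i(x_0)\|$ are at most $\Delta$.

Assumptions 1 and 2 are those of Liu et al. (2023), with the constants merged. We take $\mathcal V$ of radius $L/\mu$. There is then a constant $L_1=L_1(\mu,L)$ such that $\Phi_{ij}$ (for $v\in\mathcal V$), $y_i^*$, $v_i^*$ and $\nabla\ell_i$ are $L_1$-Lipschitz. For $y_i^*$ and $\nabla\ell_i$, see Ghadimi and Wang (2018, Lemma 2.2). The other two cases follow from the product rule and $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. We take $G=1+\Delta+L_1\operatorname{diam}\mathcal X$.

**Theorem 1.** Under Assumptions 1–3, there are positive constants $\gamma,\tau_0,T_0,c$ such that, for all $\tau\ge\tau_0$ and $T\ge T_0$, Hermes satisfies
$$\frac1T\sum_{t<T}\mathbb E\Big[\|\tilde x_t-x_t\|^2+\|x_{t+1}-x_t\|^2+\frac1m\sum_i\|y_{i,t}-y_i^*(x_t)\|^2\Big]=O\Big(\frac1T\Big).$$
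If $\mathcal X$ is bounded, the messages created by each agent have expected total length
$$O\Big(T\log T+\mathcal I\Big(\frac c{T\log T}\Big)\Big).$$
The constants depend only on $\mu$, $L$, $\Delta$ and, in the bounded case, $\operatorname{diam}\mathcal X$.

Each message needs to cross each of the $m-1$ tree links once. Taking $T$ to be a large multiple of $1/\epsilon$ gives the following.

**Corollary 2** (Sample and Communication Complexities of Hermes). Hermes finds an $\epsilon$-stationary point with $O(D/\epsilon)$ rounds and $O(n+\sqrt n/\epsilon)$ IFO calls per agent. For bounded $\mathcal X$, its bit complexity is
$$O\big(m^2[\epsilon_-^{-1}+\mathcal I(\epsilon_-)]\big),\qquad \epsilon_-=\Theta\big(\epsilon/\log(1/\epsilon)\big).$$

### 4.4. Discussion: Necessity of the Entropy Integral

Criterion (2) resolves distances of order $\sqrt\epsilon$, whereas $\mathcal I$ involves scales down to $\epsilon$. The next theorem shows that these finer scales cannot be avoided.

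**Theorem 3.** Fix $\tau>0$. There are an absolute constant $L_0$ and a constant $C_\tau$ such that the following holds. Let $Q\ge1$, $\epsilon\le1/2$ and $\Lambda=\log_2(Q/\epsilon)$. Let $\mathcal X$ be a compact convex set of diameter at most $2$ that contains a Euclidean ball of radius $\rho$ and dimension at least $C_\tau\Lambda^2$. Suppose that
$$\epsilon_+:=C_\tau\Lambda^5\rho^{-2}\epsilon<1 .$$
Consider a randomized algorithm on any network, with any $n\ge1$. Suppose that on every instance over $\mathcal X$ with convex $h$ and $(\mu,L,\Delta)=(1,L_0,1)$, it makes at most $Q$ IFO calls and a designated agent outputs $x\in\mathcal X$ with $\mathbb E\|\tilde x-x\|^2\le\epsilon$.

Then its worst-case bit complexity is at least $\mathcal I(\epsilon_+)$. Its worst-case expected number of rounds is at least $1/\epsilon_+$.

Fix $m$, let $Q$ be polynomial in $n/\epsilon$ and large enough to run Hermes, and let $1/\rho$ be polylogarithmic. Since $\mathcal H\ge1$ at the relevant scales, $\epsilon_-^{-1}=O(\mathcal I(\epsilon_-))$. Corollary 2 and Theorem 3 then give
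$$\mathcal I(\epsilon\cdot\mathrm{polylog})\ \le\ \text{optimal bit complexity on }\mathcal X\ \le\ O\big(\mathcal I(\epsilon/\mathrm{polylog})\big).$$

The hard instances have a trivial lower level, so the bilevel structure does not raise the order of the bit complexity. They do use a regularizer tailored to $\mathcal X$. For one particular $h$, fewer bits may suffice.

## 5. Results for Specific Constraint Sets

Up to logarithms, $\mathcal I(\epsilon)$ equals $\epsilon^{-3/2}\sup_{\epsilon\le r\le\sqrt\epsilon}r\mathcal H(r)$ for the sets in Table 2. Their entropies are known from Schütt (1984), Hinrichs et al. (2017) and volume comparison. Each set contains a $k$-dimensional ball of radius $k^{-O(1)}$ for every $k\le p$. The rates are therefore optimal whenever $p\ge C_\tau\Lambda^2$.

*Table 2. Optimal bit complexity for fixed $m$, up to logarithms of $p$, $n$ and $1/\epsilon$.*

| Unit constraint set | $\mathcal H(r)$ | Bits |
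|---|---|---|
| Euclidean ball | $p$ | $p\epsilon^{-1}$ |
| $\ell_1$ ball | $\min\{p,r^{-2}\}$ | $\min\{p\epsilon^{-1},\ p^{1/2}\epsilon^{-3/2},\ \epsilon^{-5/2}\}$ |
| $\ell_s$ ball, $1\le s<2$, $a=\frac{2s}{2-s}$ | $\min\{p,r^{-a}\}$ | $\min\{p\epsilon^{-1},\ p^{1-1/a}\epsilon^{-3/2},\ \epsilon^{-a-1/2}\}$ |
| Nuclear ball, $\sqrt p\times\sqrt p$ | $\min\{p,\sqrt p\,r^{-2}\}$ | $\min\{p\epsilon^{-1},\ p^{3/4}\epsilon^{-3/2},\ p^{1/2}\epsilon^{-5/2}\}$ |
| Ellipsoid, semi-axes $k^{-1/a}$, $a\ge1$ | $\min\{p,r^{-a}\}$ | same formula as the $\ell_s$ ball |
| Ellipsoid, semi-axes $k^{-1/a}$, $a\le1$ | $\min\{p,r^{-a}\}$ | $\min\{p\epsilon^{-1},\ \epsilon^{-1-a/2}\}$ |

Sending full vectors is thus optimal on the Euclidean ball. On every other set in the table, it loses a polynomial factor in high dimension. Gaussian width does not predict these rates: ellipsoids with $a<2$ all have width bounded in $p$, yet their exponents in $\epsilon$ differ.

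## 6. Conclusion

We determined how the constraint set controls the bit complexity of decentralized nonconvex–strongly-convex bilevel learning. Hermes attains this complexity while matching the $O(1/\epsilon)$ rounds of Prometheus and lowering its sample complexity.

The guarantees concern samples and communication. The codebooks can be exponentially large, and we claim no bound on encoding time. Efficient codes and the sharp dependence on $m$ and $L/\mu$ remain open.

## A. Proof of Theorem 1

For a random sequence, write $\|a\|_*=(\sum_{t<T}\mathbb E\|a_t\|^2)^{1/2}$. These norms are finite because the algorithm has finitely many random outcomes. Let $X=\|x_{t+1}-x_t\|_*$. Constants $C$ do not depend on $\tau$, $T$, $n$, $m$ or the dimensions.

**Step 1:**

**Lemma 2** (Local Tracking). For a small enough constant $\gamma$ and every $i$,
$$\|y_{i,t}-y_i^*(x_t)\|_*+\|\pi_{i,t}-\nabla\ell_i(x_t)\|_*\le C(1+X).$$

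*Proof.* Drop the index $i$. Define
$$\varepsilon_t=\|\hat\Phi_t-\Phi(\xi_t)\|,\qquad e^y_t=\|y_t-y^*(x_t)\|,\qquad e^v_t=\|v_t-v^*(x_t)\|.$$
Put $Y=\|e^y\|_*+\|e^v\|_*$ and $S=\|(y_{t+1},v_{t+1})-(y_t,v_t)\|_*$.

The estimation error is zero at each refresh. Between refreshes it is a martingale whose increments have second moment at most $(L_1^2/b)\,\mathbb E\|\xi_t-\xi_{t-1}\|^2$. Each increment affects at most $b$ iterations. This gives the first inequality below. The second follows from (3) and nonexpansiveness of the projection:
$$\|\varepsilon\|_*\le L_1(X+S),\qquad S\le\gamma(L_1Y+\|\varepsilon\|_*).\tag{4}$$

For $\gamma\le1/L$, the exact $y$-update contracts toward $y^*(x_t)$ by the factor $1-\gamma\mu$. The exact $v$-update at $y=y^*(x_t)$ contracts toward $v^*(x_t)$ by the same factor. Hence
$$e^y_{t+1}\le(1-\gamma\mu)e^y_t+\gamma\varepsilon_t+L_1\|x_{t+1}-x_t\|,$$
$$e^v_{t+1}\le(1-\gamma\mu)e^v_t+\gamma L_1e^y_t+\gamma\varepsilon_t+L_1\|x_{t+1}-x_t\|.$$
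Apply Minkowski's inequality to the first recursion and then to the second. This yields
$$Y\le C\|\varepsilon\|_*+C\gamma^{-1}(1+X),$$
with $C$ independent of $\gamma$. Substituting into (4) gives $\|\varepsilon\|_*\le C\gamma\|\varepsilon\|_*+C(1+X)$.

Fix $\gamma$ with $C\gamma\le1/2$. Then $\|\varepsilon\|_*+Y\le C(1+X)$. Finally, (3) and $\|\nabla\ell_i\|\le G$ give $\|\pi_t-\nabla\ell_i(x_t)\|\le\varepsilon_t+L_1(e_t^y+e_t^v)$. ∎

**Step 2:**

**Lemma 3** (Encoding Error). The encoding is well defined, and
$$\|c^0_{i,t}-\pi_{i,t}\|\le T^{-1/2},\qquad|\hat\pi_{i,t}-c^0_{i,t}|_{\mathcal X}\le1/T .$$
Level $k$ is renewed at most $1+\sigma_{i,T-1}/\delta_k$ times.

*Proof.* Two estimates whose values of $\sigma$ lie in one interval of length $\delta$ are at distance at most $\delta$. This proves the first inequality. The dyadic intervals are nested, so it also gives $\|c^k_{i,t}-c^{k+1}_{i,t}\|\le2\delta_k$ for $k<\bar k$. At the top level, $\|c^{\bar k}_{i,t}\|\le G\le\delta_{\bar k}$. Thus Lemma 1 applies at every level.

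By nesting, $c^k_{i,t}-c^{k+1}_{i,t}$ changes only when level $k$ is renewed, so every stored codeword is current. These $\bar k+1$ differences sum to $c^0_{i,t}$, and each is encoded with error at most $\eta$. The count of renewals holds because $\sigma_{i,t}$ is nondecreasing. ∎

Consequently,
$$u_t=\nabla\ell(x_t)+e_t+e'_t,\qquad \|e\|_*\le C(1+X),\qquad |e'_t|_{\mathcal X}\le1/T.\tag{5}$$
In the unbounded case, (5) holds with $e'_t=0$.

**Step 3:**

**Lemma 4** (Descent). If $\tau\ge8L_1$, then
$$\Psi(x_{t+1})-\Psi(x_t)\le-\frac\tau8\big(\|x_{t+1}-x_t\|^2+\|\tilde x_t-x_t\|^2\big)+\frac8\tau\|e_t\|^2+\frac2T .$$

*Proof.* Both proximal problems have minimizers. Indeed, $h\ge\inf\Psi-\ell$ on $\mathcal X$ and $\ell$ is $L_1$-smooth, so their objectives are coercive.

Let $M(z)=\langle\nabla\ell(x_t),z-x_t\rangle+h(z)-h(x_t)$. Write $d=\|x_{t+1}-x_t\|$, $\tilde d=\|\tilde x_t-x_t\|$ and $\nu=\frac4\tau\|e_t\|^2+\frac1T$. By (5) and Young's inequality, every $z\in\mathcal X$ satisfies
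$$|\langle u_t-\nabla\ell(x_t),z-x_t\rangle|\le\tfrac\tau{16}\|z-x_t\|^2+\nu .$$
Comparing $x_{t+1}$ with $\tilde x_t$ in Step 4 of the algorithm gives
$$M(x_{t+1})+\tfrac{3\tau}{16}d^2\le M(\tilde x_t)+\tfrac{5\tau}{16}\tilde d^2+2\nu .$$
Comparing $\tilde x_t$ with $x_t$ in its own definition gives $M(\tilde x_t)\le-\frac\tau2\tilde d^2$. Smoothness gives $\Psi(x_{t+1})-\Psi(x_t)\le M(x_{t+1})+\frac\tau{16}d^2$. Combining the three inequalities proves the lemma. ∎

**Step 4:** Sum Lemma 4 over $t$ and use (5):
$$X^2+\|\tilde x_t-x_t\|_*^2\le\frac{8(\Delta+2)}\tau+\frac C{\tau^2}(1+X^2).$$
Choose $\tau_0\ge8L_1$ with $C/\tau_0^2\le1/2$. The left side is then $O(1)$. Together with Lemma 2, this proves the rate.

For the bits, Lemma 2 and the smoothness of $\ell_i$ give $\sum_t\mathbb E\|\pi_{i,t}-\pi_{i,t-1}\|^2\le C$. By Cauchy–Schwarz, $\mathbb E\sigma_{i,T-1}\le C\sqrt T$. Since $\delta_k\le2G$, level $k$ is renewed at most $C\sqrt T/\delta_k$ times in expectation.

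Put $r_k=c_0\eta/\delta_k$. Flags and the rounding of index lengths cost $O(T\log T)$ bits. By Lemma 1 and the monotonicity of $\mathcal H$, the remaining cost is at most
$$C\sum_{k=0}^{\bar k}\frac{\sqrt T}{\delta_k}\mathcal H(r_k)\le\frac{C\sqrt T}\eta\sum_{k=0}^{\bar k}r_k\mathcal H(r_k)\le CT^{3/2}\log T\int_{r_{\bar k}/2}^{r_0}\mathcal H(r)\,dr .$$
Choose $c\le1$ so that $\epsilon_-:=c/(T\log T)\le r_{\bar k}/2$. Since $r_0=O(1/(\sqrt T\log T))$, we have $r_0\le\sqrt{\epsilon_-}$ for $T\ge T_0$. The last display is therefore $O(\mathcal I(\epsilon_-))$. ∎

## B. Proof of Theorem 3

Notation in this appendix is local. The hard objective runs a binary counter in a low-dimensional part of $\mathcal X$. At each counter value, two groups of agents jointly select a point from a packing of $\mathcal X$. The regularizer converts that point into the direction that advances the counter.

**Step 1: Parameters and packing.** Let $C_0\ge20(\tau+L_0)$ also exceed a large absolute constant. Let $C_1\ge36$ be a large absolute constant. We choose $C_\tau$ last, large in terms of both.

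Put $\Gamma=\sqrt{\epsilon_+/\epsilon}$, fix any $r\in[\Gamma\epsilon,\sqrt\epsilon]$, and set
$$\varrho=C_0\sqrt\epsilon,\qquad q=\frac{16\varrho}r,\qquad R=\frac\rho{C_1\varrho\Lambda^{3/2}},\qquad d=\lceil20\Lambda\rceil .$$
Then $16C_0\le q\le R$ and $r\le\rho/4$. Let $N=2^J$ be the largest power of two with $Nq\le R^2$. We have $2\le N\le1/\epsilon$ and $J\le\Lambda$.

The ball in the hypothesis has dimension at least $64(J+1)d$. Let $E$ be a subspace of dimension $(J+1)d$ parallel to it, with unit ball $B_E$. Let $\mathbb F$ be the field with $2^d$ elements.

**Lemma 5** (Separated Sums). There are a multiple $M$ of $d$ with $M\ge\max\{8d,\ c\,\mathcal H(r)/\Lambda\}$ for an absolute $c>0$, a point $x_c$, and vectors $a_\alpha,b_\beta\in E^\perp$ of norm at most $8$, indexed by $\alpha,\beta\in\mathbb F^{M/d}$, with the following properties. The sums $c_{\alpha\beta}=a_\alpha+b_\beta$ are at mutual distance at least $1$, and
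$$x_c+\tfrac\rho4B_E+\tfrac\varrho q\operatorname{conv}\{c_{\alpha\beta}\}\subseteq\mathcal X .$$

The proof is in Appendix C. We use coordinates $x=x_c+\varrho\,\xi$ with $\xi=(w,\zeta,z)$. Here $w=(w_1,\dots,w_J)\in(\mathbb R^d)^J$ and $\zeta\in\mathbb R^d$ are orthonormal coordinates on $E$, and $z\in E^\perp$.

**Step 2: The instance.** Identify $\mathbb F$ with $\{\pm d^{-1/2}\}^d$. Let $v(\alpha,\beta)$ be the unit vector that represents the inner product $\alpha\cdot\beta\in\mathbb F$. Set $\lambda_j=J(q+\sqrt{2^jq})$.

*The regularizer.* Let $P_{\alpha\beta}=(v(\alpha,\beta),c_{\alpha\beta}/q)$. Define
$$h_0(P)=\min\Big\{12\sum\theta_{\alpha\beta}\|c_{\alpha\beta}\|^2:\ \theta\text{ a probability vector},\ \sum\theta_{\alpha\beta}P_{\alpha\beta}=P\Big\},$$
with value $+\infty$ outside the convex hull of the $P_{\alpha\beta}$. Define
$$\bar h(\xi)=h_0(\zeta,z)+\tfrac12\sum_j\|w_j\|$$
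if $\|w_j\|\le4\lambda_j$ for all $j$, and $\bar h=+\infty$ otherwise. This function is closed and convex.

On its domain, $\|(w,\zeta)\|\le9J^{3/2}R\le\rho/(4\varrho)$. By Lemma 5, the domain therefore corresponds to a subset of $\mathcal X$. The starting point is $w=0$, $(\zeta,z)=P_{00}$.

*The counter.* Take a complete binary tree with leaves $1,\dots,N$ from left to right. For $t<N$, *node* $t$ is the lowest common ancestor of leaves $t$ and $t+1$. Its height is $j(t)\in\{1,\dots,J\}$. Draw independent uniform pairs $(\alpha_t,\beta_t)$, and put
$$v_t=v(\alpha_t,\beta_t),\qquad s_t(w)=\big(2\langle v_t,w_{j(t)}\rangle-\|w_{j(t)}\|\big)_+ .$$
Note that $s_t\le\|w_{j(t)}\|$ and that $s_t$ is $3$-Lipschitz.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With $j=j(t)$, give the left and right edges below node $t$ the weights
$$l_t=1-\chi(s_t/\lambda_j-1),\qquad r_t=\chi(s_t/\lambda_j-2).$$
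At most one of them is positive. Let $W_t(w)$ be the product of the weights from the root to *leaf* $t$. At most one $W_t$ is positive. Moreover,
$$W_{t+1}\text{ vanishes near every point where }s_t=0,\tag{6}$$
because leaf $t+1$ lies in the right subtree of node $t$.

Define $\phi_j$ by $\phi_j(0)=0$ and $\phi_j'(s)=\min\{s,1,(5-s/\lambda_j)_+\}$. Let $V_0=0$ and $V_j=2V_{j-1}+10\lambda_j$. Leaves have reward $0$. Node $t$, at height $j$, has reward
$$U_t=l_tU_{\rm left}+(1-l_t)V_{j-1}+r_tU_{\rm right}+2\phi_j(s_t),$$
where $U_{\rm left}$ and $U_{\rm right}$ are the rewards of its children. Let $U$ be the reward of the root. Induction and a geometric sum give
$$0\le U_t\le V_j\le35J2^jq\le35\lambda_j^2/J.\tag{7}$$

*The objectives.* Let $\psi(s)=\int_0^s(1-\chi(|s'|-2))\,ds'$ and $S(\omega)=\psi(\|\omega\|)\,\omega/\|\omega\|$. Then $\psi$ is concave on $[0,\infty)$ and $S(\omega)=\omega$ for $\|\omega\|\le2$. Also $\|S\|\le3$, and the Jacobian satisfies $\|DS\|\le1$.

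Split the agents into groups A and B of sizes $m_A,m_B\ge m/3$. Define
$$F_A=-U(w)-\sum_{t<N}W_t(w)\Big[\langle S(\zeta),S(w_{j(t)})\rangle+\frac{24m}{m_A}\,q^2\,\psi\Big(\frac{\langle a_{\alpha_t},z\rangle}q\Big)\Big].$$
Define $F_B$ in the same way with $m_B$ and $b_{\beta_t}$. Agents in A have $f_{ij}(x,y)=\varrho^2F_A(\xi)$, and agents in B have $f_{ij}(x,y)=\varrho^2F_B(\xi)$. All have $g_{ij}=\frac12\|y\|^2$ and $y_{i,0}=0$. The regularizer is $h(x)=\varrho^2\bar h(\xi)$.

Let $F$ be the network average of $F_A$ and $F_B$. On $\operatorname{dom}\bar h$ we have $\|\zeta\|\le1$ and $\|z\|\le16/q$. Near this domain, therefore,
$$F=-U-\sum_{t<N}W_t\big[\langle\zeta,S(w_{j(t)})\rangle+24q\langle c_{\alpha_t\beta_t},z\rangle\big],\tag{8}$$
and each bracket is bounded by an absolute constant on the domain.

If a finite-valued regularizer is preferred, replace $h$ by $\min_{x'}\{h(x')+C'\|x-x'\|\}$ with $C'$ large. Since $\mathcal X$ is bounded, this changes neither the proximal points nor $\inf\Psi$, and it does not increase $\Psi(x_0)$.

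**Lemma 6** (Admissibility). The instance satisfies Assumptions 1–3 with $(\mu,L,\Delta)=(1,L_0,1)$ for an absolute constant $L_0$. This remains true if any one $s_t$ is replaced by $0$.

*Proof.* On the convex cone $\{s_t>0\}$ we have $\|\nabla s_t\|\le3$ and $\|\nabla^2s_t\|\le1/s_t$. So if $\vartheta'(0)=0$ and $\vartheta'$ is $\kappa$-Lipschitz, then $\vartheta(s_t)$ has a $10\kappa$-Lipschitz gradient on the whole space. It follows that edge weights at height $j$ have gradient $O(1/\lambda_j)$ and Hessian $O(1/\lambda_j^2)$. Likewise, $\phi_j(s_t)$ has gradient and Hessian $O(1)$. Hessians are understood almost everywhere.

A zero edge weight has zero first and second derivatives. At each point, only one downward path therefore contributes, and each ancestor multiplies the derivatives below it by a weight in $[0,1]$. By (7), for heights $j<j'$,
$$\|\nabla_{w_j}U\|=O(1+V_j/\lambda_j)=O(\lambda_j/J),\qquad\|\nabla^2_{w_jw_j}U\|=O(1+V_j/\lambda_j^2)=O(1),$$
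$$\|\nabla^2_{w_{j'}w_j}U\|=O\big(\lambda_j/(J\lambda_{j'})\big)=O(1/J).$$
Summing along block rows gives $\|\nabla^2U\|=O(1)$.

Since $\sum_j1/\lambda_j\le1/q$, we have $\|\nabla W_t\|=O(1/q)$ and $\|\nabla^2W_t\|=O(1/q^2)$. The brackets in $F_A$ and $F_B$ have value $O(q^2)$, gradient $O(q)$ and Hessian $O(1)$ everywhere. The product rule gives an absolute smoothness constant $L_0$, which the rescaling preserves.

The oscillation of $F+\bar h$ on $\operatorname{dom}\bar h$ is $O(V_J)=O(JR^2)$. The gradients of $F_A$ and $F_B$ at the starting point are $O(q)=O(R)$. After multiplication by $\varrho^2$ and $\varrho$ respectively, both are at most $1$ when $C_1$ is large. None of these bounds is affected by setting one $s_t$ to $0$. ∎

**Step 3: Stationary points lie at the last leaf.**

**Lemma 7.** If $\nabla F(\xi)+\partial\bar h(\xi)$ contains a vector of norm at most $1/10$, then $s_{N-1}(w)>3\lambda_1$.

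*Proof.* Call a vertex of the tree *reached* if all edges from the root to it have weight $1$. Let node $t$ be reached and have height $j$. Write $\omega=w_j$, $\hat\omega=\omega/\|\omega\|$, $v=v_t$ and $s=s_t$. By (8), the $w_j$-block of the hypothesis reads
$$\sigma=\kappa(2v-\hat\omega)+\pi+e,\tag{9}$$
with the following terms.

- The vector $\sigma$ is the subgradient of $\bar h$ in this block. If $\|\omega\|<4\lambda_j$, then $\|\sigma\|\le1/2$. If $\omega\ne0$, then $\sigma=\varphi\hat\omega$ with $\varphi\ge1/2$.
- The scalar $\kappa$ is $\partial U_t/\partial s$. It is zero when $s=0$, and $\kappa\ge2\min\{s,1\}$. The inequality holds because $s\le4\lambda_j$, $l_t$ is nonincreasing, $r_t$ is nondecreasing, and the children's rewards lie in $[0,V_{j-1}]$.
- The vector $\pi=\sum_{t':j(t')=j}W_{t'}\,DS(\omega)\zeta$ has norm at most $1$.
- The vector $e$ collects the residual and the derivatives of the $W_{t'}$. Thus $\|e\|\le1/10+O(1/q)\le1/5$.

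*A leaf is reached.* Suppose $s\ge1$, so that $\kappa\ge2$. Taking the inner product of (9) with $v$ gives $\varphi\ge2-6/5>1/2$. Hence $\|\omega\|=4\lambda_j$.

The component of (9) orthogonal to $\hat\omega$ shows that the angle between $v$ and $\hat\omega$ has sine at most $0.3$. This angle is acute because $s>0$. So $\langle v,\hat\omega\rangle\ge0.95$ and $s>3\lambda_j$.

Every reached node therefore has either $s<1$ and $l_t=1$, or $s>3\lambda_j$ and $r_t=1$. Descending from the root, some leaf $t$ is reached. If $t=N$, the lemma follows. Assume $t<N$.

*The variable $\zeta$ equals $v_t$.* Write $c^*=c_{\alpha_t\beta_t}$ and $P^*=P_{\alpha_t\beta_t}$. Let $\theta$ attain the minimum in the definition of $h_0(P)$ at a point $P=(\zeta',z')$. Then
$$h_0(P)-24q\langle c^*,z'\rangle+12\|c^*\|^2=12\sum\theta_{\alpha\beta}\|c_{\alpha\beta}-c^*\|^2\ge12(1-\theta_{\alpha_t\beta_t})\ge4\|P-P^*\|.$$
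The last inequality holds because the polytope has diameter at most $3$. The left side is convex in $P$ and vanishes at $P^*$. At any other point, all its subgradients thus have norm at least $4$. The $(\zeta,z)$-block of the hypothesis supplies a subgradient of norm at most $3+1/10$. Hence $(\zeta,z)=P^*$, and so $\zeta=v_t$.

*Contradiction at node $t$.* Leaf $t$ lies in the left subtree of node $t$. So this node is reached and has $s<1$. In (9) we now have $\pi=DS(\omega)v$.

If $\|\omega\|\le2$, then $\pi=v$. The inner product of (9) with $v$ gives $1/2\ge1-1/5$, which is false.

If $\|\omega\|>2$, then $s<1$ forces $\gamma:=\langle v,\hat\omega\rangle<3/4$. With $\psi$ and $\psi'$ evaluated at $\|\omega\|$,
$$\pi=\frac{\psi}{\|\omega\|}\,v-\Big(\frac\psi{\|\omega\|}-\psi'\Big)\gamma\,\hat\omega,\qquad\frac\psi{\|\omega\|}\ge\psi'\ge0 .$$
If $\gamma\le0$, then $\kappa=0$ and $\langle\pi,\hat\omega\rangle\le0$. This gives $\varphi\le1/5$, which is false.

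If $0<\gamma<3/4$, move all multiples of $\hat\omega$ in (9) to the left. Their total coefficient is at least $1/2$. The component of the left side orthogonal to $v$ then has norm at least $\sqrt7/8>1/5\ge\|e\|$, which is again false. ∎

**Step 4: Every turn of the counter costs $M/2$ bits.** We use the following standard property of inner products, proved in Appendix C.

**Lemma 8.** Two parties hold independent uniform $\alpha,\beta\in\mathbb F^{M/d}$ and exchange at most $k$ bits deterministically. One of them then names a subset of $\mathbb F$ of density at most $\delta$. This subset contains $\alpha\cdot\beta$ with probability at most $\delta+2^{(k+1+d-M)/2}$.

Count the output as one more query. Let $T_t$ be the first round in which some query has $s_t>0$, with $T_t=\infty$ if there is none. Put $T_0=1$. Let $\mathcal B_t$ be the event that $T_t<\infty$ and that at most $M/2$ bits pass between A and B in the rounds of $[T_{t-1},T_t)$. This interval may be empty.

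**Lemma 9.** $\Pr(\bigcup_{t<N}\mathcal B_t)\le1/4$.

*Proof.* Fix $t$, all randomness of the algorithm, and all pairs other than $(\alpha_t,\beta_t)$. Consider the *erased run*, on the instance with $s_t$ replaced by $0$.

Wherever $s_t=0$, the two instances have equal values and gradients, because $s_t$ enters only through functions with zero derivative at $0$. The two runs therefore agree before round $T_t$. In round $T_t$, each agent makes the same queries in both runs, up to and including its first query with $s_t>0$.

In the erased instance, the oracles of A depend only on $\alpha_t$, and those of B only on $\beta_t$. In both cases the dependence is through the term multiplied by $W_t$. Let $T'$ be the first round of the erased run with a query where $s_{t-1}>0$, and put $T'=1$ if $t=1$. By (6), neither $T'$ nor anything before round $T'$ depends on $(\alpha_t,\beta_t)$.

Two parties holding $\alpha_t$ and $\beta_t$ can thus simulate the erased run up to round $T'$ without communicating. From then on, each simulates its own group, and they stop before exceeding $M/2$ bits. On $\mathcal B_t$, one of the simulated queries has $s_t>0$.

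Each party simulates at most $Q+1$ queries. By Hoeffding's inequality, a fixed $\omega$ satisfies $2\langle v,\omega\rangle>\|\omega\|$ for at most a fraction $e^{-d/8}$ of the vectors $v\in\{\pm d^{-1/2}\}^d$. Apply Lemma 8 to each party, using $M\ge8d$:
$$\Pr(\mathcal B_t)\le2(Q+1)e^{-d/8}+2\cdot2^{-d}\le\epsilon/4 .$$
A union bound over fewer than $N\le1/\epsilon$ indices completes the proof. ∎

**Step 5: Conclusion.** By Markov's inequality, the output satisfies $\|\tilde x-x\|\le2\sqrt\epsilon$ with probability at least $3/4$. In the rescaled coordinates, this says $\|\tilde\xi-\xi\|\le2/C_0$.

Since $\operatorname{dom}h\subseteq\mathcal X$, optimality of the proximal point gives $0\in\nabla F(\xi)+\tau(\tilde\xi-\xi)+\partial\bar h(\tilde\xi)$. Hence $\nabla F(\tilde\xi)+\partial\bar h(\tilde\xi)$ contains a vector of norm at most $2(\tau+L_0)/C_0\le1/10$. By Lemma 7, $s_{N-1}>3\lambda_1$ at $\tilde\xi$. So $s_{N-1}>0$ at $\xi$, and $T_{N-1}<\infty$.

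By Lemma 9, with probability at least $1/2$ this holds and no $\mathcal B_t$ occurs. Backward induction then gives $T_0<T_1<\dots<T_{N-1}<\infty$, with more than $M/2$ bits in each of the $N-1$ disjoint intervals. Averaging over the random instance, some instance requires at least $N/4$ rounds in expectation. Likewise, some instance requires at least
$$\frac{NM}8\ \ge\ c'\,\frac{\rho^2}{\Lambda^4}\,\epsilon^{-3/2}\,r\,\mathcal H(r)\tag{10}$$
bits in expectation. Here $c'>0$ depends only on $C_0$ and $C_1$, and we used $N\ge R^2/(2q)$.

Since $\int_{\epsilon_+}^{\sqrt{\epsilon_+}}dr/r<\Lambda$, some $r_+\in[\epsilon_+,\sqrt{\epsilon_+}]$ satisfies
$$r_+\mathcal H(r_+)\ge\Lambda^{-1}\epsilon_+^{3/2}\,\mathcal I(\epsilon_+).$$
Take $r=r_+/\Gamma$, which lies in $[\Gamma\epsilon,\sqrt\epsilon]$. Since $\mathcal H(r)\ge\mathcal H(r_+)$, the bound (10) is at least
$$c'\rho^2\Gamma^2\Lambda^{-5}\,\mathcal I(\epsilon_+)=c'C_\tau\,\mathcal I(\epsilon_+)\ge\mathcal I(\epsilon_+).$$
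For the round bound, take $r=\sqrt\epsilon$ instead. Then $q=16C_0$ and $N/4\ge1/\epsilon_+$. ∎

## C. Supporting Lemmas

### C.1. Proof of Lemma 1

Let $\mathcal N(A,A')$ be the least number of translates of $A'$ that cover $A$. Let $B$ be the Euclidean unit ball, and let $K^\circ$ denote the polar of $K$. Artstein, Milman and Szarek (2004) prove that there are absolute constants $a,a'\ge1$ such that
$$\log\mathcal N(B,aK^\circ)\le a'\log\mathcal N(K,B)$$
for every origin-symmetric convex body $K$ in every dimension.

Put $\mathcal K=\mathcal X-\mathcal X$. The seminorm $|\cdot|_{\mathcal X}$ depends only on the projection onto the span of $\mathcal K$, so we work in that span. There its unit ball is $\mathcal K^\circ$. Taking $K=(2a\delta/\eta)\mathcal K$ gives
$$\log_2\mathcal N(2\delta B,\eta\mathcal K^\circ)\le a'\log_2\mathcal N\Big(\mathcal K,\frac\eta{2a\delta}B\Big)\le2a'\,\mathcal H\Big(\frac\eta{4a\delta}\Big).$$
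The last step holds because the differences of an $r$-net of $\mathcal X$ form a $2r$-net of $\mathcal K$. Take $c_0=\min\{1/(4a),1/(2a')\}$. ∎

### C.2. Proof of Lemma 5

*Localization.* We use the usual comparison of local and global entropy (Yang and Barron, 1999). Let $P(s)$ be the largest size of an $s$-separated subset of $\mathcal X\cap B(x',2s)$, over all $x'\in\mathcal X$. Contracting toward $x'$ shows that $P(s)\le P(r)$ for $s\ge r$.

A maximal separated set is a net, so $\mathcal H(s)\le\mathcal H(2s)+\log_2P(s)$. Also $\mathcal H(2)=0$. With $H=\log_2P(r)$, it follows that
$$\mathcal H(r)\le\lceil\log_2(2/r)\rceil H=O(\Lambda H).$$
Volume comparison inside the ball of radius $\rho\ge2r$ gives $H\ge64(J+1)d=64\dim E$.

*Projection.* Take a packing that attains $P(r)$, with center $x'$, and subtract $x'$ from its points. Cover $2rB_E$ by $17^{\dim E}\le2^{H/2}$ balls of radius $r/4$. At least $2^{H/2}$ of the points have their $E$-components in one such ball. Their $E^\perp$-components form an $(r/2)$-separated set $\mathcal Z$ of vectors of norm at most $2r$.

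*Separation of sums.* Let $M$ be the largest multiple of $d$ below $H/8$. Then $M\ge H/16\ge8d$. Draw all $z_\alpha$ and $z'_\beta$ independently and uniformly from $\mathcal Z$.

Consider two distinct index pairs, say with $\alpha\ne\alpha'$. Given the other draws, at most one value of $z_\alpha$ makes
$$\|z_\alpha+z'_\beta-z_{\alpha'}-z'_{\beta'}\|<r/4 .$$
Since $2^{4M}<|\mathcal Z|$, a union bound gives an outcome in which no such event occurs. Set $a_\alpha=4z_\alpha/r$ and $b_\beta=4z'_\beta/r$. Their norms are at most $8$, and their sums are $1$-separated.

*Containment.* Let $x_B$ be the center of the ball of radius $\rho$, and put $x_c=(x_B+x')/2$. We have $(\varrho/q)c_{\alpha\beta}=(z_\alpha+z'_\beta)/4\in\frac12\operatorname{conv}\mathcal Z$.

Every $\bar z\in\operatorname{conv}\mathcal Z$ equals $\bar x-x'-e'$ for some $\bar x\in\mathcal X$ and $e'\in2rB_E$. For $e\in\frac\rho4B_E$,
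$$x_c+e+\tfrac12\bar z=\tfrac12(x_B+2e-e')+\tfrac12\bar x\in\mathcal X,$$
because $\|2e-e'\|\le\rho/2+2r\le\rho$. ∎

### C.3. Proof of Lemma 8

This is the leftover-hash computation (Impagliazzo et al., 1989), applied to each transcript. By symmetry, suppose the holder of $\alpha$ names the set. The transcripts partition the inputs into at most $2^{k+1}$ rectangles $A\times B$.

Fix one rectangle. Let $\nu_\alpha$ be the law of $\alpha\cdot\beta$ for $\beta$ uniform in $B$, and let $\nu$ be uniform on $\mathbb F$. Two distinct vectors $\beta,\beta'$ have the same inner product with a fraction $2^{-d}$ of all $\alpha$. Counting collisions gives
$$\sum_\alpha\|\nu_\alpha-\nu\|_2^2\le2^M/|B| .$$
Within the rectangle, the named set depends only on $\alpha$. By Cauchy–Schwarz, the rectangle's contribution to the success probability exceeds $\delta\Pr(A\times B)$ by at most
$$2^{-2M}|B|\sum_{\alpha\in A}\|\nu_\alpha-\nu\|_1\le2^{(d-M)/2}\sqrt{\Pr(A\times B)} .$$
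The square roots sum to at most $2^{(k+1)/2}$ over all rectangles, which proves the lemma. ∎
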